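\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\grad}{grad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\df}{\dot f}
\newcommand{\myparagraph}[1]{\textbf{\emph{#1}}.}

\title{\LARGE\bf A Short Proof of Global Convergence for\\ Optimization-Based Bearing-Only Visual Homing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the gradient law of Tron and Daniilidis, which steers a holonomic robot to a home location using landmark bearings and a compass. Their main theorem states that all trajectories converge, provided that home and landmarks are not all collinear and that the reshaping function in the cost meets three conditions. We give a short proof under the same hypotheses. Two inner products show that the squared distance from home is a Lyapunov function. This removes the change of coordinates, the case analysis and the proof of radial unboundedness in the original argument. Given the first two conditions, the same computation also finds the weakest replacement for the third that ensures convergence for every non-collinear configuration.
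\end{abstract}

\section{INTRODUCTION}
Suppose that a robot has stored the directions in which some landmarks appear from a home location. It now sees the same landmarks from somewhere else and must return, with a compass but without knowing any distance. Tron and Daniilidis \cite{TD} solve this problem by gradient descent. Their cost passes each bearing error through a \emph{reshaping function} $f$ and weights it by the range of the landmark, so that the ranges cancel in the gradient. The cost need not be convex. Nonetheless, their main theorem \cite[Thm.~3.7]{TD} gives global convergence for a whole class of functions $f$.

\myparagraph{Previous work}
The proof in \cite{TD} takes the cost as a Lyapunov function, and has two substantial steps. The first excludes unwanted critical points by finding the sign of the derivative along rays from home. It uses a normalization of coordinates, explicit planar formulas and nested sign cases (Lemma~3.4 and Appendix~B there). The second shows that the cost is radially unbounded, by studying the bearings at infinity (Proposition~3.6 and Appendix~C). The approach was extended to formations in \cite{Tron16}.

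Simpler arguments exist for $f(c)=1-c$, which gives the Average Landmark Vector (ALV) method \cite{Moller} and a convex cost. The closest to ours is that of Zhao, Li and Ding \cite{Zhao18,Zhao19} for the corresponding formation law, which pairs the control with the position error. For this $f$, our Lemma~\ref{lem:identity} reduces to their computation. The idea of monitoring the distance from the goal is older, both in homing \cite{Franz,Lim} and in formation control \cite{ZZ}.

A different simplification is due to Wang, Andersson and Tron \cite{Wang}. For formations in which every agent moves, they differentiate each term of the cost along dilations, and they discard the third condition on $f$. Fixed landmarks cannot be dilated, and we will see that the homing theorem becomes false if that condition is simply discarded.

\myparagraph{Paper contributions}
In \S\ref{sec:convergence} we prove \cite[Thm.~3.7]{TD} for the full class of reshaping functions, without relying on any result of \cite{TD}. We look at the same radial derivative as they do, but we write it as the cost plus a visibly non-negative term. This identity replaces their first step. It also shows that the robot never moves away from home, which makes their second step unnecessary.

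In \S\ref{sec:extensions} we draw two further consequences, on which the main proof does not depend: we treat the points where the control law is undefined, and we determine exactly how far the third condition can be relaxed. The unicycle controller and the sensitivity analysis of \cite{TD} are separate results, which we do not revisit.

\section{NOTATION AND DEFINITIONS}
The home location is $x_g\in\R^n$, and the landmarks are $x_1,\dots,x_N\in\R^n\setminus\{x_g\}$. As in \cite{TD}, the configuration is \emph{non-degenerate}: no line contains $x_g$ and all the landmarks. In particular, $n,N\geq2$. For $x\neq x_i$, the range and the bearing of landmark $i$ are
\begin{equation}
  d_i=\norm{x_i-x},\qquad \beta_i=d_i^{-1}(x_i-x).
\end{equation}
Their values at $x_g$ are written $d_{gi}$ and $\beta_{gi}$, and $c_i=\beta_{gi}^T\beta_i$ is the cosine of the bearing error. Going from $x_g$ to $x$ by way of $x_i$ gives
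\begin{equation}\label{eq:triangle}
  x-x_g=d_{gi}\beta_{gi}-d_i\beta_i.
\end{equation}

The reshaping function $f:[-1,1]\to\R$ is continuous, with derivative $\df$ finite on $(-1,1]$. We allow $\df(-1)=-\infty$, since this happens in one of the examples of \cite{TD}. A point $x$ is \emph{regular} if it is not a landmark and every $\df(c_i)$ is finite, and \emph{singular} otherwise. The regular points are those where the control law of \cite{TD} is defined.

\section{CONVERGENCE FOR A HOLONOMIC ROBOT}
\label{sec:convergence}
The cost and the closed-loop system of \cite{TD} are
\begin{gather}
  \varphi=\sum_{i=1}^N\varphi_i,\qquad \varphi_i=d_if(c_i),\\
  \dot x=-\grad\varphi(x).\label{eq:system}
\end{gather}
A \emph{trajectory} is a solution $x(t)$, $t\geq0$, of \eqref{eq:system} through regular points; solutions that meet a singular point are treated in \S\ref{sec:singular}. Since $f$ is bounded, setting $\varphi_i(x_i)=0$ makes $\varphi$ continuous on all of $\R^n$.

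We begin by rederiving the gradient. We have $\grad d_i=-\beta_i$, so differentiating $d_ic_i=\beta_{gi}^T(x_i-x)$ gives $d_i\grad c_i=c_i\beta_i-\beta_{gi}$. Hence
\begin{equation}\label{eq:gradient}
  \grad\varphi_i=-f(c_i)\beta_i-\df(c_i)(\beta_{gi}-c_i\beta_i).
\end{equation}
The conditions on $f$ are those of \cite[Assumption~3.2]{TD}.

\begin{assumption}\label{ass:f}
We require
\begin{gather}
  f(1)=0,\label{eq:f1}\\
  \df(c)<0\quad\text{for } c<1,\label{eq:f2}\\
  f(c)+(1-c)\df(c)\leq0\quad\text{for all } c.\label{eq:f3}
\end{gather}
\end{assumption}

The first two conditions make the cost positive away from home, as also noted in \cite[Lemma~3.3]{TD}.

\begin{lemma}\label{lem:positive}
If \eqref{eq:f1} and \eqref{eq:f2} hold, then $\varphi(x)>0$ for all $x\neq x_g$.
\end{lemma}
\begin{proof}
We have $f>0$ on $[-1,1)$. Thus $\varphi_i(x)\geq0$, with equality only if $x=x_i$ or $\beta_i=\beta_{gi}$. Either way, $x$ is then on the line through $x_g$ and $x_i$. By non-degeneracy, these $N$ lines have only $x_g$ in common.
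\end{proof}

The third condition enters only through the function
\begin{equation}\label{eq:q}
\begin{aligned}
  q(c)&=-cf(c)-(1-c^2)\df(c)\\
      &=f(c)-(1+c)\bigl(f(c)+(1-c)\df(c)\bigr).
\end{aligned}
\end{equation}
By the second line, Assumption~\ref{ass:f} gives $q\geq f\geq0$ wherever $\df$ is finite. The next identity is the key step.

\begin{lemma}\label{lem:identity}
At every regular point,
\begin{equation}\label{eq:identity}
  (x-x_g)^T\grad\varphi_i=\varphi_i+d_{gi}\,q(c_i).
\end{equation}
\end{lemma}
\begin{proof}
The inner products of \eqref{eq:gradient} with the two bearings are
\[
  \beta_i^T\grad\varphi_i=-f(c_i),\qquad
  \beta_{gi}^T\grad\varphi_i=q(c_i).
\]
Combine them with the coefficients in \eqref{eq:triangle}.
\end{proof}

Summing \eqref{eq:identity} over $i$ and using $q\geq0$, we obtain
\begin{equation}\label{eq:star}
  (x-x_g)^T\grad\varphi(x)\geq\varphi(x).
\end{equation}
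In optimization, this property is known as star-convexity about $x_g$ \cite{NP}. The theorem of Tron and Daniilidis now follows.

\begin{theorem}\label{thm:main}
For a non-degenerate configuration and under Assumption~\ref{ass:f}, every trajectory of \eqref{eq:system} converges to $x_g$. Moreover, $\norm{x(t)-x_g}$ is non-increasing, so $x_g$ is stable.
\end{theorem}
\begin{proof}
By \eqref{eq:star} and Lemma~\ref{lem:positive},
\begin{equation}\label{eq:decay}
  \frac{\mathrm d}{\mathrm dt}\,\frac12\norm{x-x_g}^2\leq-\varphi(x)\leq0.
\end{equation}
Hence $\norm{x(t)-x_g}$ decreases to a limit $r\geq0$. Suppose that $r>0$. The trajectory then stays in the compact shell $r\leq\norm{x-x_g}\leq\norm{x(0)-x_g}$, on which the continuous function $\varphi$ has a minimum $m>0$. By \eqref{eq:decay},
\[
  \norm{x(t)-x_g}^2\leq\norm{x(0)-x_g}^2-2mt,
\]
which is impossible for large $t$. Therefore $r=0$.
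\end{proof}

Both functions proposed in \cite{TD} are covered. For $f(c)=1-c$, condition \eqref{eq:f3} holds with equality. For $f(\cos\theta)=\theta^2/2$, $\theta\in[0,\pi]$, we have $\df(\cos\theta)=-\theta/\sin\theta$, with limits $-1$ and $-\infty$ at the endpoints. The left side of \eqref{eq:f3} is then $\theta\bigl(\theta/2-\tan(\theta/2)\bigr)\leq0$.

\section{EXTENSIONS}
\label{sec:extensions}

\subsection{Passing through singular points}
\label{sec:singular}
A solution of \eqref{eq:system} can reach a singular point in finite time, a case not discussed in \cite{TD}. For instance, take $f(c)=1-c$, $x_g=(0,0)$, and landmarks $(1,0)$ and $(0,\pm1)$. A robot starting at $(2,0)$ moves along the first axis with speed at least $2$ until it meets $(1,0)$.

We continue such solutions with the usual convexification of a discontinuous field \cite{Filippov}. Let $G(x)$ be the convex hull of all limits of sequences $\grad\varphi(y_k)$, where the $y_k$ are regular and $y_k\to x$. A \emph{generalized trajectory} is a locally absolutely continuous curve on $[0,\infty)$ with $\dot x\in-G(x)$ almost everywhere.

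\begin{proposition}\label{prop:singular}
Under the hypotheses of Theorem~\ref{thm:main}, its conclusions hold for every generalized trajectory. If, in addition, $\sqrt{1-c^2}\,\df(c)$ is bounded on $(-1,1)$, then a generalized trajectory starts from every point of $\R^n$.
\end{proposition}

The proof is in \S\ref{app:singular} of the Appendix. The additional bound holds for both functions above, and for every $f\in C^1[-1,1]$.

\subsection{The exact condition on the reshaping function}
We used \eqref{eq:f3} only to obtain $q\geq0$. This weaker condition turns out to be necessary as well.

\begin{proposition}\label{prop:sharp}
Fix $n\geq2$, and let $f$ satisfy \eqref{eq:f1} and \eqref{eq:f2}. If $q\geq0$ on $(-1,1)$, the conclusions of Theorem~\ref{thm:main} hold for every non-degenerate configuration. Otherwise, there is a non-degenerate configuration with two landmarks for which \eqref{eq:system} has an equilibrium other than $x_g$.
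\end{proposition}

The proof is in \S\ref{app:sharp} of the Appendix. The resulting class is strictly larger than that of Assumption~\ref{ass:f}. Indeed, for $f(c)=(1-c)(4+c)$ the left side of \eqref{eq:f3} is $(1-c)^2$, yet $q(c)=(1-c)(3+c+c^2)\geq0$. On the other hand, $f(c)=1-e^{6(c-1)}$ satisfies \eqref{eq:f1} and \eqref{eq:f2}, but $q(1/2)=5e^{-3}-1/2<0$. Thus the first two conditions alone do not guarantee homing.

\section{CONCLUSIONS}
The global convergence theorem of \cite{TD} follows from the identity \eqref{eq:identity}, which makes the squared distance from home a Lyapunov function for all admissible reshaping functions at once. The argument extends to generalized trajectories. Among the functions satisfying \eqref{eq:f1} and \eqref{eq:f2}, it also identifies exactly those that work for every non-degenerate configuration.

\appendix
\subsection{Proof of Proposition~\ref{prop:singular}}
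\label{app:singular}
Since $\varphi$ is continuous, \eqref{eq:star} passes to limits, and then to convex combinations. Hence $(x-x_g)^Tg\geq\varphi(x)$ for all $x\in\R^n$ and $g\in G(x)$. Along a generalized trajectory, $\norm{x-x_g}^2$ is locally absolutely continuous and \eqref{eq:decay} holds almost everywhere. The proof of Theorem~\ref{thm:main} therefore applies unchanged.

For existence we use the following standard result \cite[\S7]{Filippov}. If a set-valued map $F$ on $\R^n$ is bounded, has closed graph, and has non-empty convex values, then $\dot x\in F(x)$ has a solution on $[0,\infty)$ from every initial point.

By \eqref{eq:gradient},
\[
  \norm{\grad\varphi_i}^2=f(c_i)^2+(1-c_i^2)\df(c_i)^2,
\]
so the additional hypothesis makes $\grad\varphi$ and $G$ bounded. The singular points lie on $N$ lines and $n\geq2$, so the regular points are dense and each $G(x)$ is non-empty. Before taking convex hulls, the graph of $G$ is the closure of the graph of $\grad\varphi$. It remains closed afterwards, because the values are bounded and each point of a convex hull in $\R^n$ is a convex combination of $n+1$ points. The result thus applies to $F=-G$.

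\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Suppose that $q\geq0$ on $(-1,1)$. We also have $q(1)=0$, and $q(-1)=f(-1)>0$ if $\df(-1)$ is finite. Hence \eqref{eq:star} holds at every regular point, and the proof of Theorem~\ref{thm:main} applies.

Now suppose that $q(c)<0$ for some $c\in(-1,1)$. Since $f(c)>0>\df(c)$, the first line of \eqref{eq:q} forces $c>0$. Fix $x_g$, choose unit vectors $\beta_1,\beta_{g1}$ with inner product $c$, and set
\begin{gather*}
  d_{g1}=f(c)>0,\qquad d_1=-q(c)>0,\\
  x_1=x_g+d_{g1}\beta_{g1},\qquad x=x_1-d_1\beta_1.
\end{gather*}
As $|c|<1$, the points $x_g,x_1,x$ are not collinear. Let $L$ be the line through $x_g$ and $x$. By \eqref{eq:identity},
\[
  (x-x_g)^T\grad\varphi_1(x)=d_1f(c)+d_{g1}q(c)=0,
\]
so $\grad\varphi_1(x)$ is orthogonal to $L$. Let $x_2$ be the image of $x_1$ under the isometry that fixes $L$ pointwise and reverses all directions orthogonal to it. By symmetry, $\grad\varphi_2(x)=-\grad\varphi_1(x)$. Thus the regular point $x\neq x_g$ is an equilibrium.

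It remains to check non-degeneracy. The line through $x_1$ and $x_2$ is orthogonal to $L$, so it can contain $x_g$ only if $\beta_{g1}$ is orthogonal to $L$. This is not the case, because \eqref{eq:triangle} gives
\begin{align*}
  \beta_{g1}^T(x-x_g)&=f(c)+cq(c)\\
  &=(1-c^2)\bigl(f(c)-c\df(c)\bigr)>0.
\end{align*}

\end{document}
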